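# Search, Then Verify: Active Identification of Linear Gaussian Systems from a Finite Class within a Logarithm of Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a linear system with Gaussian noise can be identified from one trajectory when it is one of $N$ known candidates and the expected input power is limited. The benchmark is the best policy that may use arbitrary feedback but does not know the true system. For every class and every error probability $\delta\le 1/4$, we characterize its worst-case sample complexity up to a factor $O(\log N)$. Two quantities enter: a verification time, which corresponds to oracle experiment design, and a search time, which oracle design misses. The main tool is an inequality that compares all feedback policies with open-loop Gaussian inputs. We then give an algorithm that solves at most one semidefinite program per epoch and is within $O(\log N)$ of the benchmark. It needs no stability, resets or burn-in, and it covers partially observed systems in innovation form. Finally, unless NP has randomized quasi-polynomial algorithms, no polynomial-time method achieves the factor $O((\log N)^{1-\varepsilon})$ for any $\varepsilon>0$.

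## 1 Introduction

Experiments on a dynamical system are costly, and a well-chosen input can shorten them considerably. To decide whether input design is worth its effort, one needs to know how short the best experiment is and how much computation it takes to approach it. The best experiment is a feedback policy for a partially observed control problem, so neither question has a direct answer.

Chatzikiriakos, Jamieson and Iannelli (2025) raised these questions for a finite class of linear systems. They measured the benefit of design through an oracle that knows the true system. They also proposed a certainty-equivalent algorithm, whose design problem is non-convex and whose comparison with the oracle is asymptotic in the error probability $\delta$. At a fixed $\delta$, however, the oracle can be far out of reach, and imitating it can be a poor strategy. Appendix A reviews further literature.

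We therefore compare with the best policy that can actually be run, and ask:

- Q1) What determines the sample complexity of the best feedback policy at a given confidence?
- Q2) How closely can a polynomial-time algorithm approach it?
- Q3) Can any polynomial-time algorithm do substantially better?

Our answers assume Gaussian noise, a zero initial condition, a true system in the class, and $\delta\le1/4$.

1. We bound how well any feedback policy separates a random pair of independently drawn candidates. The bound is the square root of a semidefinite program (SDP) value, times a universal constant (Theorem 3.1).
2. We characterize the optimal worst-case sample complexity up to $O(\log N)$. More generally, we characterize which tuples of sample complexities, one per candidate, are jointly achievable up to this factor (Theorems 3.2 and 4.1).
3. We attain these bounds with an SDP-based algorithm on a single trajectory, stable or not. Certainty equivalence can instead lose a factor $N/\mathrm{polylog}\,N$ (Example 3.1).
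4. We show that the exponent of $\log N$ is optimal among polynomial-time algorithms, unless NP has randomized quasi-polynomial algorithms (Theorem 5.1).

*Notation:* We write $[N]=\{1,\dots,N\}$, $\Delta_N$ for the probability simplex, and $e_i$ for the standard basis vectors. Total variation distance and relative entropy are $\mathrm{TV}$ and $\mathrm{KL}$. The standard Gaussian density in any dimension is $\varphi$.

## 2 Preliminaries

The learner knows a class $\mathcal S=\{\theta_1,\dots,\theta_N\}$, $N\ge2$, that contains the true system. Under $\theta_i$, the input $u(t)\in\mathbb R^{n_u}$ and output $y(t)\in\mathbb R^{n_y}$ satisfy $y(0)=0$ and

$$y(t+1)=\sum_{k=0}^{t}\big(A_{i,k}\,y(t-k)+B_{i,k}\,u(t-k)\big)+w(t),\qquad w(t)\overset{\text{i.i.d.}}{\sim}\mathcal N(0,\Sigma_i),\tag{1}$$

with $\Sigma_i\succ0$ and arbitrary coefficients.

Keeping only $k=0$ gives the fully observed model of Chatzikiriakos et al. (2025). Model (1) also covers the partially observed innovation form

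$$\hat x(t+1)=(A-FC_y)\hat x(t)+Bu(t)+Fy(t),\qquad y(t+1)=C_y\hat x(t+1)+w(t),\qquad \hat x(0)=0 .$$

**Definition 1.** A *policy* consists of a causal, possibly randomized input rule, a stopping time $\sigma\ge1$, and an estimate $\hat\imath$. It is *$\delta$-correct* if $\mathbb P_i[\sigma<\infty,\ \hat\imath=i]\ge1-\delta$ for all $i$. For a power level $\gamma^2>0$, its *cost* under $\theta_i$ is

$$J_i=\max\Big\{\mathbb E_i[\sigma],\ \gamma^{-2}\,\mathbb E_i\sum_{t<\sigma}\|u(t)\|^2\Big\}.$$

The optimal sample complexity is $J^*(\delta)=\inf\max_iJ_i$, taken over all $\delta$-correct policies.

If the expected energy is at most $\gamma^2\mathbb E_i[\sigma]$, the cost is just the expected number of samples. Our algorithm obeys this power constraint. Throughout, $\delta\in(0,1/4]$ and $J^*(\delta)<\infty$.

Fix a horizon $\tau$. Stack $u(0),\dots,u(\tau-1)$ into $U$ and $y(1),\dots,y(\tau)$ into $Y$. Whitening the noise with the Cholesky factor of $\Sigma_i$ gives

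$$Y=G_iU+H_i\Xi,\qquad \Xi\sim\mathcal N(0,I).\tag{2}$$

Here $G_i$ is block lower triangular, and $H_i$ is lower triangular with positive diagonal. On any later window of length $\tau$, (2) holds with an additional offset determined by $i$ and the past. Define

$$R_{ij}=H_j^{-1}H_i,\qquad b_{ij}=\tfrac12\big(\|R_{ij}\|_F^2-n_y\tau\big)-\log\det R_{ij},$$

$$W_{ij}=\tfrac12(G_i-G_j)^\top(H_jH_j^\top)^{-1}(G_i-G_j),\qquad d_{ij}(C)=b_{ij}+\operatorname{tr}(W_{ij}C).$$

Then $d_{ij}(C)$ is the relative entropy between the laws of $(U,Y)$ under $\theta_i$ and $\theta_j$ for the open-loop input $U\sim\mathcal N(0,C)$. In the fully observed model with a common noise covariance, $2d_{ij}(C)$ is the expected weighted prediction error used by Chatzikiriakos et al. (2025). The admissible covariances are

$$\mathcal C_\tau=\{C\succeq0:\operatorname{tr}C\le\gamma^2\tau\}.$$

## 3 How fast can any feedback policy identify the system?

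### 3.1 Sample complexity lower bounds

For $p,q\in\Delta_N$, let

$$\kappa_\tau(p,q)=\max_{C\in\mathcal C_\tau}\sum_{i,j}p_iq_j\min\{1,d_{ij}(C)\}.\tag{3}$$

This SDP measures the fraction of pairs that one open-loop Gaussian input can separate. It also controls every feedback policy.

**Theorem 3.1 (Feedback comparison).** Consider any causal, possibly randomized input rule with $\|U\|^2\le\gamma^2\tau$ on every trajectory. Let $P_i$ be the law of the first $\tau$ steps under $\theta_i$. For all $p,q\in\Delta_N$,

$$\sum_{i,j}p_iq_j\,\mathrm{TV}(P_i,P_j)\le17\sqrt{\kappa_\tau(p,q)}.$$

The proof is in Appendix B.2. The product form of the weights is essential. If the class consists of many close pairs, feedback can first learn which pair is relevant and then concentrate on it, whereas an open-loop input must serve all pairs.

**Definition 2.** Let $\kappa_0=1/2000$.

- The *search time* $T_{\rm s}(I)$ of $I\subseteq[N]$ is the least $\tau\ge1$ such that $\kappa_\tau(p,q)\ge\kappa_0$ for all $p,q$ with disjoint supports in $I$.
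- The *verification time* $T_{\rm v}(i,\delta)$ is the least $\tau\ge1$ such that $\max_{C\in\mathcal C_\tau}\min_{j\ne i}d_{ij}(C)\ge\frac1{10}\log(1/\delta)$.

Both conditions persist as $\tau$ grows, since padding an input with zeros cannot decrease relative entropy. The verification time is a randomized version of the oracle design of Chatzikiriakos et al. (2025).

**Theorem 3.2.** Every $\delta$-correct policy satisfies

$$33\,J_i\ge T_{\rm v}(i,\delta)\quad\text{for all }i,\qquad 33\max_{i\in I}J_i\ge T_{\rm s}(I)\quad\text{for all nonempty }I\subseteq[N].$$

The proof is in Appendix B.3. The second bound can be much larger than the first.

**Example 3.1.** Let $N=2^{n_b}\ge4$, $\gamma=1$, $\delta=1/4$ and $0<a\le1$. Consider $y(t+1)=B_iu(t)+w(t)$ with $B_i=a\operatorname{diag}(e_i)$ and $\Sigma_i=I$. If $c_i$ is the expected energy on channel $i$, then $d_{ij}=a^2(c_i+c_j)/2$.

An oracle uses channel $i$ alone, so $T_{\rm v}=O(a^{-2})$. Isotropic noise gives only $d_{ij}=a^2\tau/N$, which suggests a gain of order $N$ from design. However, taking $p$ and $q$ uniform on the two halves of the class gives $\kappa_\tau\le a^2\tau/N$. Hence every $\delta$-correct policy has worst-case cost $\Omega(N/a^2)$.

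### 3.2 Sample complexity upper bounds

On a single trajectory, an epoch may begin in an arbitrarily large state. For centered Gaussian inputs, the following bound holds regardless of that state.

**Lemma 3.3.** After an arbitrary past, apply a freshly drawn $U\sim\mathcal N(0,C)$ for $\tau$ steps. Let $\Lambda$ be the likelihood ratio of $\theta_j$ to $\theta_i$ for this epoch. For $0<s\le1/2$,

$$\mathbb E_i[\Lambda^s\mid\text{past}]\le\big(1+s\,d_{ij}(C)\big)^{-1/4}\le1-\tfrac17\min\{1,s\,d_{ij}(C)\}.$$

It is therefore enough to excite a constant fraction of the still plausible pairs in each epoch. Below, every SDP is solved to additive accuracy $\kappa_0/8$.

> **Algorithm 1: Search$(I,\tau,K)$**
>
> If $|I|=1$, return its element. Otherwise set $\ell_i=1$ for $i\in I$ and repeat $K$ times:
>
> 1. Choose $C\in\mathcal C_\tau$ to maximize
> $$f(C)=\frac{\sum_{i\ne j}\sqrt{\ell_i\ell_j}\,\min\{1,d_{ij}(C)\}}{\sum_{i\ne j}\sqrt{\ell_i\ell_j}},$$
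> where the sums run over ordered pairs in $I$.
> 2. Apply a fresh $U\sim\mathcal N(0,C)$.
> 3. Multiply each $\ell_i$ by the conditional likelihood of the new outputs under $\theta_i$.
>
> Return $\arg\max_i\ell_i$.

**Theorem 3.4.** Let $\tau\ge T_{\rm s}(I)$ and $i\in I$. Under $\theta_i$ and after any past, Algorithm 1 returns $i$ with probability at least $1-N^2e^{-\kappa_0K/112}$.

Both results are proved in Appendix C.

## 4 Sequential input design algorithm

The full algorithm alternates search and verification while doubling the epoch length. It never computes $T_{\rm s}$. It optionally takes targets $t_1,\dots,t_N\ge1$, which express that some candidates should be recognized sooner than others. Set

$$K=\big\lceil 112\,\kappa_0^{-1}\log(64N^2)\big\rceil=O(\log N).$$

> **Algorithm 2: Search, then verify**
>
> For stages $\tau=1,2,4,\dots$:
>
> 1. Let $I_\tau=\{j:t_j\le\tau\}$, or $I_\tau=[N]$ if no targets are given. Skip the stage if $I_\tau$ is empty.
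> 2. Let $h=\text{Search}(I_\tau,\tau,K)$.
> 3. Choose $C\in\mathcal C_\tau$ to maximize $\min_{j\in[N]\setminus\{h\}}d_{hj}(C)$. Run $K$ epochs with independent inputs $U\sim\mathcal N(0,C)$.
>
> After every epoch, compute the likelihoods $L_j$ of all data collected since time $0$. Stop and return $\hat\imath$ as soon as $L_{\hat\imath}\ge(N/\delta)L_j$ for all $j\ne\hat\imath$.

Call the targets *admissible* if, for all $i$,

$$T_{\rm v}(i,\delta)\le t_i\qquad\text{and}\qquad T_{\rm s}(\{j:t_j\le t_i\})\le t_i.$$

**Theorem 4.1.** Run Algorithm 2 without targets or with admissible targets. Then it is $\delta$-correct, and its expected energy under $\theta_i$ is at most $\gamma^2\mathbb E_i[\sigma]$. Moreover, for all $i$:

(a) without targets, $J_i\le20K\max\{T_{\rm s}([N]),\,T_{\rm v}(i,\delta)\}$;

(b) with admissible targets, $J_i\le20K\,t_i$.

The proof is in Appendix C.3. Each epoch requires at most one SDP, with a matrix variable of order $n_u\tau$ and $O(N^2)$ linear constraints, solved to constant accuracy. Without targets, the computation up to time $t$ is thus polynomial in $t$ and the size of the problem. As usual, we treat Gaussian sampling and likelihood evaluation as exact.

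Theorems 3.2 and 4.1 combine to the main result.

**Corollary 4.2.** Let $\bar T=\max\{T_{\rm s}([N]),\ \max_iT_{\rm v}(i,\delta)\}$. Then

$$\bar T/33\le J^*(\delta)\le20K\,\bar T,$$

and Algorithm 2 without targets has worst-case cost at most $660K\,J^*(\delta)$.

If any $\delta$-correct policy has finite costs $J_1',\dots,J_N'$, then the targets $33J_i'$ are admissible. Given these targets, Algorithm 2 has cost at most $660K\,J_i'$ for all $i$ simultaneously.

The constants are large and not optimized, but they do not depend on the systems, their dimensions or $\delta$.

**Remark 4.1 (The gain of active learning).** Let $T_{\rm iso}$ be the least $\tau$ with $\min_{i\ne j}d_{ij}(\gamma^2I/n_u)\ge\frac1{10}\log(1/\delta)$. Under isotropic Gaussian excitation, the optimal worst-case cost lies between $T_{\rm iso}/33$ and $20KT_{\rm iso}$ (Appendix C.3). The achievable gain of active learning is therefore $T_{\rm iso}/\bar T$, up to a factor $O(\log N)$ in either direction. In Example 3.1 the gain is $O(\log N)$.

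**Example 3.1 (continued).** Add $n_b$ weaker channels by setting $B_i=a\operatorname{diag}(e_i,\tfrac12z_i)$, with distinct $z_i\in\{0,1\}^{n_b}$. Spreading the energy evenly over the new channels gives $d_{ij}\ge a^2\tau/(8n_b)$. Algorithm 2 therefore has cost $O(a^{-2}\log^2N)$.

The oracle input of every candidate ignores these channels. As a result, the certainty-equivalent algorithm of Chatzikiriakos et al. (2025) needs at least $N/(32a^2n_b)$ expected samples in the worst case, for every epoch length and mixing schedule (Appendix E).

## 5 Can the logarithm be avoided efficiently?

Call an algorithm *efficient* if its computation up to time $t$ is polynomial in $t$ and the description length of $\mathcal S$.

**Theorem 5.1.** Fix $\varepsilon\in(0,1)$, an integer $c_0\ge1$, $\gamma=1$ and $\delta=1/4$. Assume $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$.

(a) For classes of the form $y(t+1)=B_iu(t)+w(t)$ with $\Sigma_i=I$, no randomized polynomial-time algorithm distinguishes $J^*\le2$ from $J^*\ge(\log N)^{1-\varepsilon}$. No efficient $\delta$-correct algorithm has worst-case cost $O((\log N)^{1-\varepsilon})J^*$ on all these classes.

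(b) No efficient $\delta$-correct algorithm has worst-case cost $O((\log N)^{1-\varepsilon})J^*+N^{c_0}$ on all classes of finite impulse response systems.

Part (b) shows that the loss persists for long experiments, so it is not an additive start-up cost.

In the proof (Appendix D), each candidate has a key, which names an input channel that reveals the candidate at once. One measurement reads the key if a given nearest codeword instance has a sparse solution. Otherwise the key remains hidden even from many adaptive measurements.

## 6 Conclusion

For finite classes of linear Gaussian systems, the cost of the best feedback policy is the larger of a search time and a verification time, up to $O(\log N)$. Convex design of open-loop Gaussian epochs attains this factor without stability assumptions. Under a standard complexity assumption, its exponent cannot be improved efficiently. We have not treated misspecified classes, non-Gaussian noise or state constraints. Constants small enough for practical use also remain to be found.

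## References

- E. Arias-Castro, E. Candès, M. Davenport (2013). On the fundamental limits of adaptive sensing. *IEEE Trans. Inf. Theory*.
- S. Arora, L. Babai, J. Stern, Z. Sweedyk (1997). The hardness of approximate optima in lattices, codes, and systems of linear equations. *J. Comput. Syst. Sci.*
- J. Beck, T. Fiala (1981). "Integer-making" theorems. *Discrete Appl. Math.*
- L. Blackmore, B. Williams (2006). Finite horizon control design for optimal discrimination between several models. *CDC*.
- N. Chatzikiriakos, A. Iannelli (2024). Sample complexity bounds for linear system identification from a finite set. *IEEE Control Syst. Lett.*
- N. Chatzikiriakos, A. Iannelli (2026). Finite-sample LTI system identification from a misspecified finite model set. arXiv:2610.40387.
- N. Chatzikiriakos, K. Jamieson, A. Iannelli (2025). High effort, low gain: Fundamental limits of active learning for linear dynamical systems. arXiv:2509.11907.
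- H. Chernoff (1959). Sequential design of experiments. *Ann. Math. Statist.*
- D. Foster, S. Kakade, J. Qian, A. Rakhlin (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.
- K. Gan, S. Jia, A. Li (2021). Greedy approximation algorithms for active sequential hypothesis testing. *NeurIPS*.
- D. Golovin, A. Krause, D. Ray (2010). Near-optimal Bayesian active learning with noisy observations. *NeurIPS*.
- T. Hegedűs (1995). Generalized teaching dimensions and the query complexity of learning. *COLT*.
- K. Ito, A. Proutiere (2026). Optimal centered active excitation in linear system identification. arXiv:2604.05518.
- C. Koch, C. Strassle, L.-Y. Tan (2024). Fast decision tree learning solves hard coding-theoretic problems. *FOCS*.
- M. Muehlebach, Z. He, M. Jordan (2025). The sample complexity of online reinforcement learning: A multi-model perspective. arXiv:2501.15910.
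- M. Naghshvar, T. Javidi (2013). Active sequential hypothesis testing. *Ann. Statist.*
- S. Nitinawarat, G. Atia, V. Veeravalli (2013). Controlled sensing for multihypothesis testing. *IEEE Trans. Autom. Control*.
- J. Paulson, T. Heirung, R. Braatz, A. Mesbah (2018). Closed-loop active fault diagnosis for stochastic linear systems. *ACC*.
- N. Sidiropoulos, T. Davidson, Z.-Q. Luo (2006). Transmit beamforming for physical-layer multicasting. *IEEE Trans. Signal Process.*
- J. Steinhardt, M. Charikar, G. Valiant (2018). Resilience: A criterion for learning in the presence of arbitrary outliers. *ITCS*.
- A. Wagenmaker, K. Jamieson (2020). Active learning for identification of linear dynamical systems. *COLT*.
- A. Wagenmaker, M. Simchowitz, K. Jamieson (2021). Task-optimal exploration in linear dynamical systems. *ICML*.

## Appendix A: Related works

**Finite sample identification.** Finite classes under Gaussian excitation are studied by Chatzikiriakos and Iannelli (2024, 2026) and Muehlebach et al. (2025). The closest work is Chatzikiriakos et al. (2025), from which we take the problem, the stopping rule and the max-min form of the verification design. For continuous classes, Wagenmaker and Jamieson (2020), Wagenmaker et al. (2021) and Ito and Proutiere (2026) compare active algorithms with local lower bounds. These bounds do not account for the cost of locating the system within the class.

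**Experiment design.** The max-min design goes back to Chernoff (1959). Naghshvar and Javidi (2013) use separate search and confirmation phases, and Nitinawarat et al. (2013) bound adaptive error probabilities through powers of likelihood ratios.

For finitely many memoryless actions and a prior-averaged cost, Gan et al. (2021) obtain the approximation ratio $O(s^{-1}\log(N/\delta)\log N)$, where $s$ bounds the nonzero divergences from below. Our setting has memory, a continuum of inputs and no positive $s$.

Characterizations up to a factor logarithmic in the class size, built on reference models outside the class, appear in Hegedűs (1995) and in the line of work begun by Foster et al. (2021). They concern repeatable queries or independent episodes. The first half of Example 3.1 is the familiar sparse search obstruction (Arias-Castro et al., 2013).

Product weights on pairs of hypotheses appear in Golovin et al. (2010). Weighted sums of Bhattacharyya coefficients are a standard design objective in fault diagnosis (Blackmore and Williams, 2006; Paulson et al., 2018). Gaussian randomization of max-min quadratic programs is also standard (Sidiropoulos et al., 2006). To our knowledge, the comparison with all feedback policies in Theorem 3.1 is new. Its use of minimax duality to extract a well-behaved core resembles Steinhardt et al. (2018).

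**Computational limits.** Koch et al. (2024) use nearest codeword instances to hide a parity from decision trees that query coordinates. We lift this idea to a lattice so that it withstands adaptive real-valued measurements.

## Appendix B: Proofs for sample complexity lower bounds

### B.1 Two preliminary lemmas

Fix an input rule, and regard its random seed as part of the data. For any pair $(G,H)$ with the triangular structure of (2), let $P_{G,H}$ be the law of the data when the rule interacts with $Y=GU+H\Xi$.

**Lemma B.1.** Suppose $\mathbb E\|U\|^2<\infty$ under the first law in each divergence below. With expectations under that law:

(i) $\mathrm{KL}(P_{G,H_i}\|P_{G,H_j})=b_{ij}$;

(ii) $\mathrm{KL}(P_{G,H}\|P_{G',H})=\frac12\mathbb E\|H^{-1}(G-G')U\|^2$;

(iii) $\mathrm{KL}(P_i\|P_j)\le2d_{ij}(\mathbb E[UU^\top])$.

Moreover, $\|R_{ij}-I\|_F^2\le2b_{ij}$.

*Proof.* Since $R_{ij}$ is triangular with positive diagonal entries $r_k$,

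$$b_{ij}-\tfrac12\|R_{ij}-I\|_F^2=\sum_k(r_k-1-\log r_k)\ge0.$$

The density of $P_{G,H}$ is $\varphi(H^{-1}(Y-GU))/\det H$ with respect to a measure that depends only on the input rule. Put $R=H'^{-1}H$ and $Z=H'^{-1}(G-G')U$. By causality, each block of $Z$ is independent of the corresponding block of $\Xi$, so $\mathbb E\langle Z,\Xi\rangle=0$. Hence

$$\begin{aligned}\mathrm{KL}(P_{G,H}\|P_{G',H'})&=\tfrac12\mathbb E\big[\|Z+R\Xi\|^2-\|\Xi\|^2\big]-\log\det R\\&=\tfrac12(\|R\|_F^2-n_y\tau)-\log\det R+\tfrac12\mathbb E\|Z\|^2+\mathbb E\langle Z,(R-I)\Xi\rangle.\end{aligned}$$

This gives (i) and (ii). For (iii), bound the last term by $\frac12\mathbb E\|Z\|^2+\frac12\|R-I\|_F^2$. ∎

The *truncation at $\tau$* of a policy runs for exactly $\tau$ steps. It follows the policy until the policy stops or the next input would raise the total energy above $\gamma^2\tau$. After that it applies zero inputs. It returns an estimate only if the policy stopped within both budgets.

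**Lemma B.2.** If a $\delta$-correct policy has $J_i\le\tau/32$, its truncation returns $i$ with probability at least $11/16$ under $\theta_i$, and at most $\delta$ under any other candidate.

*Proof.* Under $\theta_i$, Markov's inequality bounds the probability of exceeding each budget by $1/32$, and $3/4-2/32=11/16$. The truncation returns $i$ only if the original policy does. ∎

### B.2 Proof of Theorem 3.1

Write $\kappa=\kappa_\tau(p,q)$. We may assume $\sqrt\kappa\le1/17$.

**Step 1: Duality.** We have $\min\{1,d\}=\min_{g\in[0,1]}(1-g+gd)$. The resulting objective in (3) is affine in $C$ and in $(g_{ij})$ separately, and both domains are compact and convex. The minimax theorem gives $g_{ij}\in[0,1]$ with

$$\sum p_iq_j\big(1-g_{ij}+g_{ij}d_{ij}(C)\big)\le\kappa\qquad\text{for all }C\in\mathcal C_\tau.$$

Taking $C=UU^\top$, we obtain for every $U$ with $\|U\|^2\le\gamma^2\tau$

$$\sum p_iq_j(1-g_{ij})\le\kappa,\qquad\sum p_iq_j\,g_{ij}\,U^\top W_{ij}U\le\kappa.\tag{4}$$

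**Step 2: A common noise model.** Let $\beta_{ij}=\sqrt{\min\{1,b_{ij}\}}$. Taking $C=0$ in (3) gives $\sum p_iq_j\beta_{ij}^2\le\kappa$. So some index $o$ satisfies $\sum_jq_j\beta_{oj}^2\le\kappa$.

Put $\tilde P_i=P_{G_i,H_o}$. Lemma B.1(i), Pinsker's inequality and the triangle inequality give

$$\mathrm{TV}(P_j,\tilde P_j)\le\beta_{oj},\qquad\mathrm{TV}(P_i,\tilde P_i)\le\beta_{ij}+\beta_{oj}.$$

By Cauchy–Schwarz,

$$\sum p_iq_j\mathrm{TV}(P_i,P_j)\le3\sqrt\kappa+\sum p_iq_j\mathrm{TV}(\tilde P_i,\tilde P_j).\tag{5}$$

**Step 3: A common reference system.** Let $D_i=H_o^{-1}G_i$. Call $(i,j)$ an *edge* if $g_{ij}\ge1/2$ and $b_{oj}\le1/8$. The non-edges have $p\otimes q$-mass at most $2\kappa+8\kappa=10\kappa$.

On an edge, $\|R_{oj}-I\|\le1/2$, so $\|R_{oj}^{-1}\|\le2$. Since $H_o^{-1}=R_{oj}^{-1}H_j^{-1}$,

$$\|(D_i-D_j)U\|^2\le8\,U^\top W_{ij}U\le16\,g_{ij}\,U^\top W_{ij}U.$$

Fix $U$ with $\|U\|^2\le\gamma^2\tau$, and set

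$$\psi_i=\sum_{j:\,(i,j)\text{ an edge}}q_j\|(D_i-D_j)U\|^2.$$

By (4), $\sum_ip_i\psi_i\le16\kappa$.

Let $I'$ contain those $i$ whose neighbors have $q$-mass at least $3/4$. By Markov's inequality, $p(I')\ge1-40\kappa>0$. Any $i,i'\in I'$ have common neighbors of $q$-mass at least $1/2$. Averaging the triangle inequality over these neighbors gives

$$\|(D_i-D_{i'})U\|^2\le4(\psi_i+\psi_{i'}).$$

Let $\bar G$ be the mean of $G_i$ under $p$ conditioned on $I'$, and put $\bar D=H_o^{-1}\bar G$. The matrix $\bar G$ is block lower triangular and does not depend on $U$. A variance is half the mean squared distance between two independent copies, so

$$\sum_{i\in I'}p_i\|(D_i-\bar D)U\|^2\le4\sum_{i\in I'}p_i\psi_i\le64\kappa.\tag{6}$$

Let $\mathcal E$ be the set of edges with $i\in I'$. Its mass is at least $1-50\kappa$, and

$$\sum_{(i,j)\in\mathcal E}p_iq_j\|(D_j-\bar D)U\|^2\le2\cdot16\kappa+2\cdot64\kappa=160\kappa.\tag{7}$$

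**Step 4: Running the policy on the reference.** Let $Q=P_{\bar G,H_o}$. Lemma B.1(ii) and Pinsker's inequality give, for every $k$,

$$\mathrm{TV}(Q,\tilde P_k)^2\le\tfrac14\mathbb E_Q\|(D_k-\bar D)U\|^2.$$

All these expectations are under the same law $Q$, and (6) and (7) hold for every input that the rule can produce. By Cauchy–Schwarz,

$$\sum p_iq_j\mathrm{TV}(\tilde P_i,\tilde P_j)\le50\kappa+\sqrt{16\kappa}+\sqrt{40\kappa}.$$

Together with (5), the total is at most $(3+\frac{50}{17}+4+\sqrt{40})\sqrt\kappa\le17\sqrt\kappa$. ∎

### B.3 Proof of Theorem 3.2

We may assume that the costs involved are finite. Each cost $J$ is at least $1$, so $\lceil32J\rceil\le33J$.

**Verification.** Truncate at $\tau=\lceil32J_i\rceil$, and let $C=\mathbb E_i[UU^\top]\in\mathcal C_\tau$. Apply data processing to the event that $i$ is returned. By Lemmas B.1(iii) and B.2, for every $j\ne i$,

$$2d_{ij}(C)\ge\mathrm{KL}(P_i\|P_j)\ge\tfrac{11}{16}\log\tfrac1\delta-\mathsf h(\tfrac{11}{16})\ge\tfrac15\log\tfrac1\delta.\tag{8}$$

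Here $\mathsf h$ is the binary entropy, and $\mathsf h(11/16)<0.63<0.46\log(1/\delta)$. Hence $T_{\rm v}(i,\delta)\le\tau$.

**Search.** Truncate at $\tau=\lceil32\max_{i\in I}J_i\rceil$. Lemma B.2 gives $\mathrm{TV}(P_i,P_j)\ge7/16$ for distinct $i,j\in I$. For $p,q$ with disjoint supports in $I$, Theorem 3.1 yields $\kappa_\tau(p,q)\ge(7/272)^2>\kappa_0$. Hence $T_{\rm s}(I)\le\tau$. ∎

## Appendix C: Proofs for sample complexity upper bounds

### C.1 Proof of Lemma 3.3

Write $U=C^{1/2}\zeta$ with $\zeta$ standard Gaussian. Given the past, $(\zeta,Y)$ is a nondegenerate Gaussian vector under each candidate. Its covariance $\Gamma_i$ does not depend on the past. If $\lambda_k$ are the eigenvalues of $\Gamma_j^{-1}\Gamma_i$, then

$$d_{ij}(C)=\tfrac12\sum_k(\lambda_k-1-\log\lambda_k).$$

Let $\mu$ be the difference of the conditional means, and put $h(\lambda)=\lambda^{-s}(1-s+s\lambda)$. Gaussian integration gives

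$$\mathbb E_i[\Lambda^s\mid\text{past}]=\exp\Big(-\tfrac{s(1-s)}2\mu^\top\big(s\Gamma_i+(1-s)\Gamma_j\big)^{-1}\mu\Big)\prod_kh(\lambda_k)^{-1/2}.$$

The exponential factor is at most $1$. Differentiation gives

$$(h^2)'(\lambda)=2s(1-s)\,\lambda^{-2s}(1-s+s\lambda)\,(1-1/\lambda).$$

By concavity, $\lambda^{2s}\le1-2s+2s\lambda\le2(1-s+s\lambda)$. So the coefficient of $1-1/\lambda$ is at least $s/2$. Integrating from $1$, in either direction, gives

$$h(\lambda)^2\ge1+\tfrac s2(\lambda-1-\log\lambda).$$

Thus $\prod_kh(\lambda_k)^2\ge1+s\,d_{ij}(C)$, which proves the first inequality. The second holds because $(1+x)^{-1/4}$ is convex and decreasing, and $2^{-1/4}\le6/7$. ∎

### C.2 Proof of Theorem 3.4

Assume $|I|\ge2$ and condition on the past before the call. Let $\Phi=\sum_{i\ne j}\sqrt{\ell_i\ell_j}$.

A uniformly random partition $I=I_1\cup I_2$ places each ordered pair of distinct indices in $I_1\times I_2$ with probability $1/4$. Some partition therefore has $\sum_{I_1\times I_2}\sqrt{\ell_i\ell_j}\ge\Phi/4$. Apply Definition 2 with $p_i\propto\sqrt{\ell_i}$ on $I_1$ and $q_j\propto\sqrt{\ell_j}$ on $I_2$. This gives $\max f\ge\kappa_0/4$, so the chosen covariance has $f(C)\ge\kappa_0/8$.

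Let $\rho_{ij}=\mathbb E_i[\Lambda^{1/2}\mid\text{past}]$ for the next epoch. Lemma 3.3 gives $\rho_{ij}\le1-\frac1{14}\min\{1,d_{ij}(C)\}$. Hence

$$\sum_{i\ne j}\sqrt{\ell_i\ell_j}\,\rho_{ij}\le(1-\kappa_0/112)\,\Phi.\tag{9}$$

Fix $o\in I$. With the likelihoods evaluated after $k$ epochs, a change of measure gives

$$\Psi_k:=\sum_{i\ne j}\mathbb E_i\sqrt{\ell_j/\ell_i}=\mathbb E_o[\Phi/\ell_o],\qquad\Psi_{k+1}=\mathbb E_o\Big[\sum_{i\ne j}\sqrt{\ell_i\ell_j}\,\rho_{ij}\Big/\ell_o\Big].$$

By (9), $\Psi_K\le N^2e^{-\kappa_0K/112}$. An error under $\theta_i$ requires $\ell_j\ge\ell_i$ for some $j\ne i$. By Markov's inequality, this has probability at most $\Psi_K$. ∎

### C.3 Proof of Theorem 4.1 and Remark 4.1

**Correctness.** Under $\theta_i$, each $L_j/L_i$ is a nonnegative martingale with mean one. By Ville's inequality, it ever reaches $N/\delta$ with probability at most $\delta/N$. A wrong estimate therefore has probability at most $\delta$. Almost sure termination follows from the bound below.

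**Energy.** Each epoch has conditional expected energy at most $\gamma^2$ times its length, and the algorithm stops only between epochs. Summing gives the energy bound, so $J_i=\mathbb E_i[\sigma]$.

**Stopping time.** Let $\bar t=\max\{T_{\rm s}([N]),T_{\rm v}(i,\delta)\}$ in case (a), and $\bar t=t_i$ in case (b). Call a stage *long* if $\tau\ge\bar t$. In a long stage,

$$i\in I_\tau,\qquad\tau\ge T_{\rm v}(i,\delta),\qquad\tau\ge T_{\rm s}(I_\tau).$$

In case (b), the last inequality is admissibility applied to the largest target in $I_\tau$.

For the analysis, let the algorithm continue after stopping. By Theorem 3.4, the search in each long stage fails with conditional probability at most $1/64$. So the probability that more than half of the first $r$ such searches fail is at most $2^r64^{-r/2}=4^{-r}$.

Let $\nu$ count the verification epochs in long stages with $h=i$. In these epochs, $d_{ij}(C)\ge\frac1{20}\log(1/\delta)$ for all $j\ne i$. Put $s=1/(2\log(1/\delta))<1/2$. By Lemma 3.3,

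$$(L_j/L_i)^s\,(1-1/280)^{-\nu}$$

is a supermartingale over the epochs.

If the algorithm has not stopped, then $L_j/L_i>\delta/N$ for some $j\ne i$. At the end of $r\ge1$ long stages, Markov's inequality gives

$$\mathbb P_i[\text{not stopped},\ \nu\ge Kr/2]\le N(N/\delta)^se^{-Kr/560}\le2N^2(64N^2)^{-r}\le4^{-r}.$$

Thus long stage $r+1$ is reached with probability at most $2\cdot4^{-r}$, which also holds for $r=0$.

Let $\tau_0<2\bar t$ be the epoch length of the first long stage. Each stage lasts at most $2K\tau$ steps, so

$$\mathbb E_i[\sigma]\le2K\tau_0+\sum_{r\ge0}2\cdot4^{-r}\cdot2K\tau_02^r=10K\tau_0\le20K\bar t.\qquad∎$$

For Remark 4.1, fix $C=\gamma^2I/n_u$ in all epochs. Every epoch of length at least $T_{\rm iso}$ then counts toward $\nu$, which gives the upper bound. For the lower bound, continue the isotropic input up to time $\lceil32\max_iJ_i\rceil$. The relative entropy then equals $d_{ij}(C)$, and the data processing bound in (8) applies.

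## Appendix D: Proof of Theorem 5.1

For a nonempty affine subspace $Z\subseteq\mathbb F_2^n$, let $\operatorname{wt}(Z)$ be the least Hamming weight of its elements. We use the hardness of the nearest codeword problem in the following form.

**Theorem D.1 (Arora et al., 1997).** SAT reduces in quasi-polynomial time to distinguishing, given $(Z,k)$, the YES case $\operatorname{wt}(Z)\le k$ from the NO case $\operatorname{wt}(Z)>2^{(\log n)^{1/3}}k$.

We may assume $0\notin Z$ and $1\le k\le n$. All asymptotics below are as $n\to\infty$ and are uniform over policies.

### D.1 Construction

Fix an integer $c\ge3$ with $(c-2)/(c+2)>1-\varepsilon$, and set

$$m=\lceil(\log n)^c\rceil,\qquad L=\lceil\log_2n\rceil,\qquad k'=\lceil\sqrt k\,\rceil,\qquad N=n^{20Lm}.$$

Then $\log N=\Theta((\log n)^{c+2})$, so

$$(\log N)^{1-\varepsilon}=o(m/L^2).\tag{10}$$

Let $\mathcal A$ be the lattice of all $a\in\mathbb Z^n$ for which $\langle a,z\rangle\bmod2$ is the same for every $z\in Z$. Denote this value by $\chi(a)$. The map $\chi$ is additive, and $2\mathbb Z^n\subseteq\ker\chi$.

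Draw independent $L\times n$ matrices $X_1,\dots,X_N$ with independent rows uniform on $\mathcal A\cap[0,2n^2)^n$. A row is sampled by choosing its parities uniformly from a linear subspace of $\mathbb F_2^n$ and adding uniform even integers. Applying $\chi$ to each row defines the *key* $\chi_i=\chi(X_i)\in\mathbb F_2^L$.

The input is $u=(v,v')\in\mathbb R^n\times\mathbb R^{2^L}$, where the channels of $v'$ are indexed by keys. Define

$$B_iu=\big(mk'X_iv,\ \ m\,v'_{\chi_i}\,e_i\big)\in\mathbb R^L\times\mathbb R^N,\qquad\Sigma_i=I.$$

The construction takes quasi-polynomial time, and $\|B_i\|\le n^4$ for large $n$.

**YES case.** Take $z\in Z$ of weight at most $k$, viewed as a 0/1 vector. Apply $v=z/k'$, divide the first output block by $m$, and round. This recovers $X_iz$, whose parity is $\chi_i$. Then apply $v'=e_{\chi_i}$ and read $i$ from the largest entry of the second block.

Both inputs have norm at most one. The error probability is at most $2(L+N)e^{-m^2/8}=o(1)$. Hence $J^*\le2$.

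### D.2 The NO case

**Lemma D.2.** In the NO case, for large $n$ and every $V\in\mathbb R^{n\times m}$ with $\|V\|_F^2\le4km^3$, some $a\in\mathcal A\cap\{0,\pm1\}^n$ has $\chi(a)=1$ and $\|a^\top V\|\le m^{-2}$.

*Proof.* Let $S$ index the rows $V_l$ of norm above $m^{-3}$. Then $|S|\le4km^9<\operatorname{wt}(Z)$. The projection of $Z$ onto the coordinates outside $S$ is therefore an affine space that avoids zero. Some linear functional equals $1$ on all of it. This gives a 0/1 vector in $\mathcal A$ with $\chi=1$ and support $S'$ disjoint from $S$.

We choose signs by the rounding argument of Beck and Fiala (1981). Take a vertex of the nonempty polytope

$$\Big\{x\in[-1,1]^{S'}:\sum_lx_lV_l=0\Big\}.$$

At most $m$ of its coordinates lie in $(-1,1)$. Rounding them to a nearest sign gives $\|a^\top V\|\le m\cdot m^{-3}$. Signs do not affect parities. ∎

**Lemma D.3.** In the NO case, the following holds with probability $1-o(1)$ over the construction. Every policy with $m$ steps and total energy at most $m$ identifies a uniformly random candidate with probability $o(1)$.

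*Proof.* **Step 1: Uniform approximation.** Let $\mathcal Y=[-n^4,n^4]^{L\times m}$, which has volume at most $n^{5Lm}$. For $X$ distributed as $X_1$ and a key $\alpha$, define

$$F_\alpha(V,Y)=\mathbb E\big[\mathbf 1\{\chi(X)=\alpha\}\,\varphi(Y-XV)\big].$$

Let $\hat F_\alpha$ be the corresponding average over $X_1,\dots,X_N$. Both functions are $n^4$-Lipschitz in $(V,Y)$.

The set $\{\|V\|_F^2\le4km^3\}\times\mathcal Y$ has a net of mesh $n^{-8Lm}$ with $e^{\mathrm{poly}(n)}$ points. At each point, Hoeffding's inequality bounds the probability of a deviation above $\frac12n^{-7Lm}$ by $2\exp(-n^{6Lm}/2)$. So with probability $1-o(1)$, for all keys and on the whole set,

$$|\hat F_\alpha-F_\alpha|\le n^{-7Lm}.\tag{11}$$

Fix a class satisfying (11).

**Step 2: Removing the second block.** Let $P$ be the joint law of the uniform index $i$ and the data. Let $P^0$ be the law when the second output block is pure noise.

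Under $P^0$, condition on that noise and on the policy's seed. All inputs and the estimate are then functions of the first-block outputs $Y\in\mathbb R^{L\times m}$. Let $V=V(Y)$ have columns $mk'v(t)$, so that $\|V\|_F^2\le4km^3$. By causality, the density of $Y$ given $i$ is $\varphi(Y-X_iV(Y))$.

The first-block noise has Frobenius norm at most $m$ with probability at least $1-L/m$. Also $\|X_iV\|_F\le n^4/2$. Hence $Y\in\mathcal Y$ with probability $1-o(1)$. Since $\varphi\le1$,

$$P^0[\hat\imath=i]\le n^{5Lm}/N+o(1)=o(1).\tag{12}$$

**Step 3: The key stays hidden.** Define $F^\circ_\alpha$ like $F_\alpha$, but restrict to those $X$ with $\|Y-XV\|_F\le m$ and no entry in $\{0,2n^2-1\}$. With $V=V(Y)$,

$$\int\sum_\alpha F_\alpha\,dY=1,\qquad\int\sum_\alpha(F_\alpha-F_\alpha^\circ)\,dY\le\frac Lm+\frac Ln=o(1).\tag{13}$$

Fix $(V,Y)$ and keys $\alpha,\beta$, and take $a$ from Lemma D.2. Let $\Delta$ have row $a^\top$ wherever $\alpha$ and $\beta$ differ, and zero rows elsewhere. Then $\|\Delta V\|_F\le\sqrt L\,m^{-2}\le1/(2m)$.

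The map $X\mapsto X+\Delta$ injects the matrices counted by $F_\alpha^\circ$ into those counted by $F_\beta$. It increases $\|Y-XV\|_F^2$ by at most $2$. Since $X$ is uniform, $F_\alpha^\circ\le eF_\beta$. Averaging over $\beta$ gives

$$F_\alpha^\circ\le e\,2^{-L}\sum_\beta F_\beta.\tag{14}$$

This holds pointwise in $(V,Y)$, so it applies to adaptively chosen $V$.

Let $\mathcal L(Y)$ list the channels of $v'$ that receive total energy above $m^{-3}$. Then $|\mathcal L|\le m^4$. By (11), (13) and (14),

$$P^0[\chi_i\in\mathcal L]\le\int_{\mathcal Y}\sum_{\alpha\in\mathcal L(Y)}\hat F_\alpha\,dY+o(1)\le e\,m^42^{-L}+m^4n^{-2Lm}+o(1)=o(1).\tag{15}$$

**Step 4: Restoring the second block.** Define a third law $P^1$. Its second block responds as under $P$ while the energy on channel $\chi_i$, including the current input, is at most $m^{-3}$. Afterwards it is pure noise. Then

$$\mathrm{KL}(P^0\|P^1)\le\tfrac12m^2\cdot m^{-3}=o(1).$$

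The laws $P^1$ and $P$ agree on the event $\{\chi_i\notin\mathcal L\}$. By (12), (15) and Pinsker's inequality, $P[\hat\imath\ne i,\ \chi_i\notin\mathcal L]=1-o(1)$. ∎

### D.3 Proof of part (a)

In the NO case, Lemmas B.2 and D.3 give $J^*\ge m/32$. With (10) and the YES case, this proves the first claim.

Now suppose that an efficient algorithm has the stated cost. Simulate its truncation at $m$ on a uniformly random candidate. Sampling the Gaussians to polynomially many bits introduces negligible error. In the YES case, its cost is below $m/32$ by (10), so it succeeds with probability at least $11/16$. In the NO case it succeeds with probability $o(1)$. This decides SAT in randomized quasi-polynomial time. ∎

### D.4 Proof of part (b)

Let $D=4N^{2c_0}$ and $r=5L$. Obtain $\bar u$ from $u$ by applying the causal moving average of length $D$ a total of $r$ times. Consider the finite impulse response class

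$$y(t+1)=D^{-1/2}B_i\bar u(t)+w(t).$$

**YES case.** Hold each of the two inputs from Appendix D.1 for $(r+1)D$ steps. The sum of the last $D$ outputs, divided by $\sqrt D$, has law $\mathcal N(B_iu,I)$. Hence $J^*\le2(r+1)D$.

**NO case.** Let $T=(D/4)\lfloor m/r\rfloor$, and consider a policy with $T$ steps and energy at most $T$. With $\nabla$ the backward difference,

$$\|\bar u\|_2\le\|u\|_2,\qquad\|\nabla^r\bar u\|_2\le(2/D)^r\|u\|_2.$$

Split time into blocks of length $D/4$. On each block, let $\tilde u$ be the polynomial of degree below $r$ that interpolates the last $r$ values of $\bar u$ before the block. There, $\bar u-\tilde u$ is the $r$-fold cumulative sum of $\nabla^r\bar u$. Each cumulative sum has operator norm at most $D/4$, so

$$\|\bar u-\tilde u\|_2\le2^{-r}\|u\|_2.$$

By Lemma B.1(ii), replacing $\bar u$ by $\tilde u$ changes the law by a relative entropy of at most $n^84^{-r}T/(2D)=o(1)$.

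In the modified system, $\tilde u$ is known at the start of each block. Expand the block's outputs in an orthonormal time basis whose first elements, at most $r$ of them, span the polynomials of degree below $r$. These coefficients are distributed as outputs of the class in Appendix D.1, and the remaining ones are pure noise.

That class can therefore simulate the whole experiment with at most $r\lfloor m/r\rfloor\le m$ steps and energy $\|\tilde u\|_2^2/D\le4T/D\le m$. By Lemma D.3, the success probability is $o(1)$.

Finally, in the YES case an algorithm with the guarantee in (b) has cost

$$O((\log N)^{1-\varepsilon})\,rD+N^{c_0}=o(Dm/r)$$

by (10). This is below $T/32$. Simulating its truncation at $T$ again decides SAT in randomized quasi-polynomial time. ∎

## Appendix E: Certainty equivalence in Example 3.1

Let $c_1,\dots,c_N$ be the energies on the original channels, and let $c'$ be the total energy on the added ones. Averaging over $j\ne i$ gives

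$$\min_{j\ne i}d_{ij}\le\frac{a^2}2\Big(c_i+\frac1{N-1}\sum_{j\ne i}c_j+\frac{c'}4\Big).$$

So every oracle input for $\theta_i$ uses channel $i$ only. The algorithm of Chatzikiriakos et al. (2025) mixes such inputs with isotropic noise. Each added channel therefore receives expected power at most $1/N$.

Let $Q$ be the law when this algorithm runs on the system $B=0$. Over $T$ steps made up of whole epochs,

$$\frac1N\sum_i\mathrm{KL}(Q\|P_i)\le\frac{a^2}2\Big(\frac TN+\frac{n_bT}{4N}\Big)\le\frac{a^2n_bT}N.$$

By Pinsker's inequality, the average probability of a correct answer by time $T$ is at most $1/N+\sqrt{a^2n_bT/(2N)}$.

Let $J$ be the worst-case expected stopping time, and let $T$ be the last epoch boundary not exceeding $4J$. The algorithm stops only at epoch boundaries, so the same probability is at least $3/4-1/4=1/2$. Since $N\ge4$, it follows that $J\ge N/(32a^2n_b)$. ∎
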